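# On the Existence of the First Lagrange Multiplier in 2-Regular Problems

Claude

*Autonomous unpublished manuscript*

Suppose that $Q$ is a closed convex subset of a real Banach space $Y$, and that $f$ and $F$ map a real Banach space $X$ into $\mathbf R$ and $Y$, respectively. We study a local solution $\bar x$ of the problem

$$f(x)\to\min,\qquad x\in D=F^{-1}(Q).\tag{1}$$

After translations, $\bar x=0$, $f(0)=0$, and $F(0)=0\in Q$. Unless stated otherwise, $f$ is twice Fréchet differentiable at $0$ and $F$ has a Lipschitz continuous second derivative near $0$. Put

$$\ell=f'(0),\qquad A=F'(0),\qquad B_h=F''(0)[h,\cdot\,],\qquad N=N_Q(0).$$

Under Robinson's condition $0\in\operatorname{int}(\operatorname{im}A-Q)$, there is $\lambda\in N$ with $\ell+A^*\lambda=0$ (see [1]). For irregular problems, Avakov [2, 3] replaced the Lagrangian by $f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle$. The corresponding multiplier rule is

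$$\ell+A^*\lambda^1+B_h^*\lambda^2=0,\qquad A^*\lambda^2=0,\qquad \lambda^1,\lambda^2\in N.\tag{2}$$

Avakov, Arutyunov, and Izmailov [4, 5] proved that the second multiplier exists for an arbitrary $Q$. Namely, in each critical direction $h$ in which $F$ is 2-regular, there is $\lambda^2$ such that

$$g:=-\ell-B_h^*\lambda^2\ \text{ is nonpositive on }A^{-1}(Q),\qquad A^*\lambda^2=0,\qquad\lambda^2\in N.\tag{3}$$

We call $g$ the *residual*. Rule (2) requires more, namely $g\in A^*N$. This is obtained in [4] under closedness assumptions, and its validity in general is stated there to be unknown.

A small example shows that (2) can fail. Minimize $z+b+s^2/4$ subject to

$$\begin{pmatrix}s&b\\ b&z(s-z)\end{pmatrix}\succeq0 .$$

Feasibility implies $0\le z\le s$ and $|b|\le s\sqrt z$, so the origin is a solution. The $s$-axis is a critical 2-regular direction. In this direction, (2) requires a semidefinite matrix $\lambda^1$ with $\lambda^1_{11}=0$ and $\lambda^1_{12}\ne0$, which is impossible.

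This leads to the question considered here: *which functionals actually occur as residuals?* For a cone $Q$, condition (3) allows the entire weak* closure of $A^*N$. It turns out that, roughly speaking, one half of the multiplier $\lambda^1$ survives. The relevant space is

$$Z(A)=\{g\in X^*\mid \exists\, C:\ \langle g,x\rangle^2\le C\|x\|\,\|Ax\|\ \ \forall x\in X\},$$

which lies halfway between $X^*$ and $\operatorname{im}A^*$ in the sense of real interpolation. The results are as follows.

* Suppose that $h$ is tangent to an almost feasible parabola and that a strict form of 2-regularity holds. Then $g$ satisfies sharp approximate multiplier estimates, and in particular $g\in Z(A)$. If, in addition, $\lambda^2=0$, then a classical multiplier exists (Theorem 1). No closedness assumption is used, and neither hypothesis can be omitted from the estimates.
* For cones in Hilbert spaces and $\lambda^2\neq0$, these estimates are the only restriction on $g$, if auxiliary variables and one scalar inequality are allowed (Theorem 2). For a semialgebraic cone in $\mathbf R^n$, rule (2) is always valid if and only if the cone is polyhedral (Theorem 3).
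* For equality constraints, strictness is automatic. If $F$ is 2-regular in one direction from $\ker A$ and $\operatorname{im}A$ is merely dense, the classical Lagrange rule holds (Theorem 4). In separable Hilbert spaces we determine all residuals of problems that are 2-regular in every nonzero second-order feasible direction. When $\operatorname{im}A$ is not closed, $\lambda^1$ can fail to exist in such problems precisely if the closure of $\operatorname{im}A$ has codimension at least two (Theorem 5 and Corollary 2).

Besides [4, 5], the closest earlier work is [6], which treats abnormal equality constraints with a nonclosed $\operatorname{im}A$. The obstruction to multipliers caused by a nonclosed image is also examined in [7]. The use of the variational principle along a direction, with rescaled multipliers, is familiar from [8–10]. As far as we know, the set of possible residuals has not been determined before.

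We write $\sigma(\mu,Q)=\sup_{q\in Q}\langle\mu,q\rangle$, so that $N=\{\mu\mid\sigma(\mu,Q)\le0\}$. The polar of a cone $K$ is $K^\circ$. Hilbert spaces are identified with their duals, and "quadratic" means polynomial of degree at most two.

## 2-REGULARITY AND ITS STRICT FORM

We first recall the facts from [4, 5] that will be used.

**Definition 1.** The mapping $F$ is 2-regular in a direction $h$ if

$$0\in\operatorname{int}\big(\operatorname{im}A+B_h(A^{-1}(Q))-Q\big).\tag{4}$$

**Lemma 1** ([4, Lemma 1]; see also [5]). *Under (4), there is $c_0>0$ such that*

$$\operatorname{dist}(t\tilde h,D)\le c_0\,t^{-1}\operatorname{dist}(F(t\tilde h),Q)$$

*for all $\tilde h$ close enough to $h$ and all small enough $t>0$.*

Let $H_2$ consist of those $h$ for which there are $t_k\downarrow0$ and $x^k\to0$ with

$$\operatorname{dist}\big(t_kAh+t_kAx^k+\tfrac12t_k^2B_hh,\ Q\big)=o(t_k^2).$$

Let $\bar H_2$ be the set of $h\in H_2$ satisfying (4), and let $\bar C_2=\{h\in\bar H_2\mid\langle\ell,h\rangle\le0\}$. By [4, Theorem 2], if $0$ is a local solution, then (3) is solvable for every $h\in\bar C_2$.

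**Definition 2.** A direction $h$ is *parabolic* if there is $w\in X$ such that $\operatorname{dist}(F(th+t^2w),Q)=O(t^3)$ as $t\downarrow0$.

Parabolic directions belong to $H_2$, as one sees by taking $x^k=t_kw$.

**Definition 3.** Let $\lambda^2$ and $g$ satisfy (3). We say that *strict 2-regularity* holds if

$$0\in\operatorname{int}\big(\operatorname{im}A+B_h(A^{-1}(Q)\cap\ker g)-(Q\cap\ker\lambda^2)\big).\tag{5}$$

Condition (5) is related to (4) as the strict Robinson condition [1, 11] is related to the usual one. It makes $\lambda^2$ unique. Indeed, let $\tilde\lambda^2,\tilde g$ also satisfy (3). For every element $y=Ax+B_hk-q$ of the set in (5), we have

$$\langle\tilde\lambda^2-\lambda^2,y\rangle=-\langle\tilde g,k\rangle-\langle\tilde\lambda^2,q\rangle\ge0,$$

and these elements fill a neighborhood of zero.

## FIRST-ORDER NECESSARY CONDITIONS

**Theorem 1.** *Let $0$ be a local solution to problem (1), let $h\in\bar C_2$ be parabolic, and let $\lambda^2$ and $g$ satisfy (3) and (5).*

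*(a) There is $C>0$ such that, for each sufficiently small $t>0$, some $\eta_t\in Y^*$ satisfies*

$$\|\eta_t\|\le Ct^{-1/2},\qquad\|g-A^*\eta_t\|\le Ct^{1/2},\qquad\sigma(\lambda^2+t\eta_t,Q)\le Ct^2.\tag{6}$$

*(b) If $\lambda^2=0$, then $\ell+A^*\lambda=0$ for some $\lambda\in N$.*

**Proof.** The constants $C$ below do not depend on $t$ or on the parameter $\rho$ introduced in Step 2.

*Step 1.* Local optimality and the smoothness of $f$ give $\langle\ell,x\rangle\ge-C\|x\|^2$ for small $x\in D$. For an arbitrary small $x$, choose $x'\in D$ with $\|x-x'\|\le2\operatorname{dist}(x,D)$. Since $0\in D$, we have $\|x'\|\le3\|x\|$. Hence

$$\langle\ell,x\rangle+2\|\ell\|\operatorname{dist}(x,D)\ge-C\|x\|^2.$$

Substitute $x=t(h+\xi)$ and use Lemma 1 together with $\langle\ell,h\rangle\le0$. We obtain $c,r>0$ such that, for small $t$,

$$\varphi_t(\xi):=\langle\ell,\xi\rangle+c\,t^{-2}\operatorname{dist}\big(F(t(h+\xi)),Q\big)\ge-Ct\qquad\text{whenever }\|\xi\|\le r.$$

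On the other hand, $\varphi_t(tw)\le Ct$, where $w$ is taken from Definition 2.

*Step 2.* Let $\sqrt t\le\rho\le r/4$. By Ekeland's principle, there is $\xi$ with $\|\xi-tw\|\le\rho$ that minimizes $\varphi_t(\cdot)+(Ct/\rho)\|\cdot-\xi\|$ on the ball of radius $r$. For small $t$ we have $\|\xi\|\le2\rho<r$.

Put $x=t(h+\xi)$ and $p=c\operatorname{dist}(\cdot,Q)$. The function $p$ is convex and Lipschitz. Passing to directional derivatives, we see that the continuous convex function

$$v\mapsto\langle\ell,v\rangle+t^{-1}p'(F(x);F'(x)v)+(Ct/\rho)\|v\|$$

attains its minimum at $v=0$. The sum and chain rules of convex analysis yield $\mu\in\partial p(F(x))$ with

$$\|\ell+t^{-1}F'(x)^*\mu\|\le Ct/\rho.$$

The subgradient inequality gives $\|\mu\|\le c$ and $\sigma(\mu,Q)\le\langle\mu,F(x)\rangle$. Since $F'(x)=A+tB_h+tB_\xi+O(t^2)$, the functional $\zeta=\ell+t^{-1}A^*\mu+B_h^*\mu$ satisfies

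$$\|\zeta\|\le C\big(t/\rho+\rho\|\mu\|\big).\tag{7}$$

In particular, $\zeta$ is bounded. Together with $F(x)=tA(h+\xi)+O(t^2)$, this gives

$$\|A^*\mu\|\le Ct,\qquad\sigma(\mu,Q)\le Ct^2.\tag{8}$$

*Step 3.* Set $\nu=\mu-\lambda^2$. By (3),

$$A^*\nu=A^*\mu,\qquad B_h^*\nu=g-t^{-1}A^*\mu+\zeta.\tag{9}$$

By (5) and the Robinson–Ursescu open mapping theorem [1], there is $\delta>0$ such that every $y$ with $\|y\|\le\delta$ has the form

$$y=Av+B_hk-q,\qquad k\in A^{-1}(Q)\cap\ker g,\quad q\in Q\cap\ker\lambda^2,$$

where $v$, $k$, and $q$ have norms at most one. For such $y$, relations (8) and (9) give

$$\langle\nu,y\rangle=\langle A^*\mu,v\rangle-t^{-1}\langle\mu,Ak\rangle+\langle\zeta,k\rangle-\langle\mu,q\rangle\ge-Ct-\|\zeta\|.$$

Thus $\|\nu\|\le C(t+\|\zeta\|)$. Combining this with (7), we get

$$\|\nu\|+\|\zeta\|\le C_1\big(t/\rho+\rho\|\lambda^2\|+\rho\|\nu\|\big).$$

If $\rho\le1/(2C_1)$, the last term is absorbed by the left-hand side. Put $\eta=\nu/t$. By (9), $g-A^*\eta=B_h^*\nu-\zeta$. Consequently,

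$$t\|\eta\|+\|g-A^*\eta\|\le C\big(t/\rho+\rho\|\lambda^2\|\big),\qquad\sigma(\lambda^2+t\eta,Q)\le Ct^2.\tag{10}$$

Taking $\rho=\sqrt t$ proves (a).

If $\lambda^2=0$, keep $\rho$ fixed and let $t\downarrow0$. By (10), $\eta$ remains bounded, $A^*\eta\to g=-\ell$, and $\sigma(\eta,Q)\le Ct$. Any weak* cluster point of these functionals is the multiplier required in (b). ∎

Under Robinson's condition one may take $h=0$ and $\lambda^2=0$, and (b) becomes the traditional rule. In general, (10) identifies the obstruction to $\lambda^1$. It is the term $\rho\|\lambda^2\|$, which comes from the curvature of $\langle\lambda^2,F\rangle$.

**Corollary 1.** *Under the assumptions of Theorem 1, $g\in Z(A)$. If $Q$ is a cone, then $\lambda^2+t\eta_t\in N$ and*

$$\inf\{\|g-A^*\lambda\|\mid\lambda\in N,\ \|\lambda\|\le r\}=O(r^{-1/2})\quad\text{as }r\to\infty.\tag{11}$$

*If $Q=\{0\}$, the right-hand side can be replaced by $O(r^{-1})$.*

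**Proof.** By (6), $|\langle g,x\rangle|\le C(t^{1/2}\|x\|+t^{-1/2}\|Ax\|)$ for small $t$. After enlarging $C$, this holds for all $t>0$, and minimizing over $t$ gives $g\in Z(A)$.

The support function of a cone is finite only on its polar, so $\lambda^2+t\eta_t\in N$. To obtain (11), take $\lambda=t^{-1}\lambda^2+\eta_t$. For $Q=\{0\}$, take $\lambda=\eta_t$. ∎

## CONIC CONSTRAINTS

The next result is a converse to Theorem 1(a).

**Theorem 2.** *Let $X_0$ and $Y_0$ be Hilbert spaces, $K\subset Y_0$ a closed convex cone, and $A_0:X_0\to Y_0$ a bounded linear operator. Let $g_0\in X_0$ and $0\ne\lambda\in K^\circ\cap\ker A_0^*$. Suppose that, for all small $t>0$, there are $\eta_t$ with*

$$\|\eta_t\|\le Ct^{-1/2},\qquad\|g_0-A_0^*\eta_t\|\le Ct^{1/2},\qquad\lambda+t\eta_t\in K^\circ.$$

*Then there is a problem (1) with quadratic $f$ and $F$ and with*

$$X=X_0\times\lambda^\perp\times\mathbf R^2,\qquad Q=K\times\mathbf R_+,\qquad A(x,u,z,s)=(A_0x,s),$$

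*for which $0$ is a strict local solution. In some parabolic direction $h\in\bar C_2$, conditions (3) and (5) hold with $\lambda^2=(\lambda,0)$ and $g=(g_0,0,0,0)$.*

**Proof.** Choose $e\in Y_0$ with $\langle\lambda,e\rangle=-1$ and put

$$m=z(s-z)-\|x\|^2-\|u\|^2,\qquad F=(A_0x+su+me,\ s),\qquad f=z-\langle g_0,x\rangle+Ls^2.$$

The constant $L$ will be chosen below.

At a feasible point, pairing the first component of $F$ with $\lambda$ gives $m\ge0$. As $s\ge0$, it follows that $0\le z\le s$, and that the point is zero if $s=0$.

Let $s>0$ be small and put $\eta=\eta_{2s}$. Pairing with $\lambda+2s\eta\in K^\circ$ gives

$$2s\langle A_0^*\eta,x\rangle+2s^2\langle\eta,u\rangle\le m\big(1-2s\langle\eta,e\rangle\big)\le2m.$$

Therefore, for a constant $C_2$,

$$s\langle g_0,x\rangle\le m+C_2s^{3/2}(\|x\|+\|u\|)\le m+\|x\|^2+\|u\|^2+\tfrac12C_2^2s^3\le sz+\tfrac12C_2^2s^3.$$

Thus $0$ is a strict local solution if $L>C_2^2/2$.

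Take $h=(0,0,0,1)$. Then $F(th)\in Q$ for $t\ge0$, $\langle\ell,h\rangle=0$, and $B_h(x,u,z,s)=(u+ze,0)$. The residual for $\lambda^2=(\lambda,0)$ is $(g_0,0,0,0)$. It satisfies (3), since $g_0=\lim A_0^*(t^{-1}\lambda+\eta_t)$.

Finally, $B_h$ maps the subspace $\{x=0,\ s=0\}\subset\ker A\cap\ker g$ onto $Y_0\times\{0\}$, while $\operatorname{im}A\supset\{0\}\times\mathbf R$. This proves (5), and hence (4). ∎

Theorem 1 gives information beyond (3) even in finite dimensions.

**Example 1.** For $p>1$, consider the power cone

$$K=\{(a,b,c)\mid a,c\ge0,\ |b|^p\le a^{p-1}c\}.$$

Let $A_0(a,b)=(a,b,0)$, $\lambda=(0,0,-1)$, and $g_0=(0,1)$. For every $p$, the functional $g_0$ vanishes on $A_0^{-1}(K)$, so (3) does not exclude it.

By Young's inequality, $(-\varepsilon,1,-\varepsilon^{1-p})\in K^\circ$ for all $\varepsilon>0$. If $p\le3$, Theorem 2 therefore applies with $\eta_t=(-t^{1/(p-1)},1,0)$, and $g_0$ occurs as a residual.

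Conversely, let $\mu\in K^\circ$ and $\|\mu\|\le r$, where $r\ge1$. Pair $\mu$ with $(1,\beta,\beta^p)\in K$, where $\beta=(2r)^{-1/(p-1)}$. This gives $\mu_1+\beta\mu_2\le\beta/2$, whence $\|g_0-A_0^*\mu\|\ge\beta/4$. For $p>3$, estimate (11) thus excludes $g_0$. For $p=3$, the rate in (11) is attained.

**Example 2.** Condition (5) cannot be replaced by (4). Let $P\ge0$ be an injective bounded self-adjoint operator with a nonclosed image in a Hilbert space. For any $g_0$ with $\|g_0\|\le1$, set

$$Q=\{(y,c)\mid\|y\|\le c\}\times\mathbf R_+,\qquad F(x,z,s)=(Px+sx,\ z(s-z),\ s),\qquad f=z-\langle g_0,x\rangle.$$

Since $\|Px+sx\|\ge s\|x\|$ for $s\ge0$, feasibility implies $\|x\|\le z$. So $0$ is a solution.

The direction $h=(0,0,1)$ is parabolic and critical. It satisfies (4), because $A(0,0,1)+B_h(0,1,0)\in\operatorname{int}Q$. The only solution of (3) is $\lambda^2=(0,-1,0)$, with residual $(g_0,0,0)$. If all these residuals belonged to $Z(A)$, the uniform boundedness principle would give $\|x\|\le C\|Px\|$, which is false.

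Among closed convex cones in $\mathbf R^n$, only the polyhedral ones have all their linear images closed [12]. By Theorem 1, a nonclosed image of $N$ need not by itself produce a counterexample to (2) with smooth data. For semialgebraic cones a counterexample nevertheless always exists, and no extra constraint is needed.

**Theorem 3.** *Let $K\subset\mathbf R^n$ be a closed convex semialgebraic cone. System (2) is solvable for every problem (1) with $Q=K$, $F(0)=0$, and local solution $0$, and for every $h\in\bar C_2$, if and only if $K$ is polyhedral. If $K$ is not polyhedral, there is a counterexample with finite-dimensional $X$ and quadratic $f$ and $F$.*

**Proof.** If $K$ is polyhedral, then $(A^{-1}(K))^\circ=A^*K^\circ$ by the Farkas lemma, and (2) follows from (3), as in [4].

Suppose that $K$ is not polyhedral. Write $K$ as the orthogonal sum of its lineality space and a pointed cone $K_1$. Choose a linear functional $\pi$ that is positive on $K_1\setminus\{0\}$. The base $\Sigma=K_1\cap\{\pi=1\}$ is a compact convex semialgebraic set and is not a polytope.

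A dense open part of the relative boundary of $\Sigma$ is a $C^2$ hypersurface with finitely many components [13]. If its second fundamental form vanished identically, finitely many supporting hyperplanes would cover the boundary, and $\Sigma$ would be a polytope. Hence there are a point $d$ of this hypersurface and a unit tangent vector $v$ at $d$ along which the curvature is positive. Let $e$ be the inward normal at $d$ within the affine hull of $\Sigma$. For some $\kappa>0$,

$$d+bv+me\in\Sigma\quad\Longrightarrow\quad m\ge\kappa b^2.\tag{12}$$

For small $|b|$ this expresses the positivity of the curvature. It extends to all $b$, with a smaller $\kappa$, by convexity and compactness.

For $s,b,z\in\mathbf R$ and $u\in(\operatorname{span}K)^\perp$, define

$$F=sd+bv+z(s-z)e+su,\qquad f=z+b+s^2/(4\kappa).$$

At a feasible point, $sd+bv+z(s-z)e\in K_1$. Applying $\pi$ gives $s\ge0$, and $s=0$ forces $b=z=0$. If $s>0$, then (12) gives $\kappa b^2\le sz(s-z)$. Hence $0\le z\le s$ and $|b|\le s\sqrt{z/\kappa}$. Thus $f\ge0$ on $D$.

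Let $h=(1,0,0,0)$. Then $F(th)=td\in K$ for $t\ge0$, and $\langle\ell,h\rangle=0$. Moreover,

$$\operatorname{im}A=\operatorname{span}\{d,v\},\qquad B_h(s,b,z,u)=ze+u.$$

For small $\varepsilon>0$, the point $d+\varepsilon e$ lies in the relative interior of $K$. So (4) holds and $h\in\bar C_2$.

The $s$- and $b$-components of (2) read $\langle\lambda^1,d\rangle=0$ and $\langle\lambda^1,v\rangle=-1$. The first equality makes $\lambda^1\in K^\circ$ normal to $K$ at $d$. Both $v$ and $-v$ are tangent to $K$ at $d$, so $\langle\lambda^1,v\rangle=0$, a contradiction. ∎

## EQUALITY CONSTRAINTS

Now let $Q=\{0\}$. Then

$$H_2=\{h\in\ker A\mid B_hh\in\operatorname{cl}\operatorname{im}A\},$$

and $h\in H_2$ is parabolic exactly when $B_hh\in\operatorname{im}A$. Condition (3) says that $A^*\lambda^2=0$ and that $g$ vanishes on $\ker A$. Both (4) and (5) become

$$\operatorname{im}A+B_h(\ker A)=Y.\tag{13}$$

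At a local solution, $\ell$ vanishes on $\bar H_2$, so that $\bar C_2=\bar H_2$. Indeed, for $h\in\bar H_2$, one of $\pm h$ lies in $\bar C_2$, and we can evaluate (3) at that vector.

If $\operatorname{im}A$ is not closed, the closed subspace required in [4, Theorem 3] does not exist, and that theorem supplies no multiplier $\lambda^1$.

**Theorem 4.** *Let $Q=\{0\}$, let $0$ be a local solution to problem (1), and let $\bar H_2\ne\varnothing$.*

*(a) In every parabolic direction $h\in\bar H_2$, the residual belongs to $Z(A)$.*

*(b) If $\ell$ vanishes on $\ker A$, then $\ell+A^*\lambda=0$ for some $\lambda\in Y^*$.*

*(c) The hypothesis of (b) holds if $\operatorname{im}A$ is dense. It also holds if $\operatorname{cl}\operatorname{im}A$ has codimension one and $F$ is 2-regular in every nonzero direction of $H_2$.*

**Proof.** Assertion (a) is contained in Corollary 1.

For (b), we first find a parabolic direction in $\bar H_2$. Let $h\in\bar H_2$. By (13) and the Lyusternik–Graves theorem, the mapping

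$$(k,y)\mapsto Ay+B_hk+\tfrac12B_kk,\qquad(k,y)\in\ker A\times X,$$

is open at zero. Choose $y_0$ so that $\tfrac12B_hh+Ay_0$ is small. Then there are small $k\in\ker A$ and $y\in X$ such that $h'=h+k$ satisfies

$$\tfrac12B_{h'}h'+A(y_0+y)=0.$$

Thus $h'$ is parabolic. It satisfies (13), because surjectivity is stable under small perturbations. In the direction $h'$, the multiplier $\lambda^2=0$ satisfies (3), and Theorem 1(b) applies.

For (c), suppose first that $\operatorname{im}A$ is dense. Then $\lambda^2=0$ in (3), so $\ell=-g$ vanishes on $\ker A$.

In the second case, let $\omega$ span $\ker A^*$ and put $q(k,k')=\langle\omega,B_kk'\rangle$ on $\ker A$. The functional $\ell$ vanishes on $H_2=\{k\mid q(k,k)=0\}$. Fix $h\in\bar H_2$. By (13), $q(h,\cdot)\ne0$. If $q(h,k)\ne0$, then

$$k-\frac{q(k,k)}{2q(h,k)}\,h\in H_2,$$

whence $\langle\ell,k\rangle=0$. Such vectors $k$ span $\ker A$. ∎

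To prove the converse of (a), we need a description of $Z(A)$ in Hilbert spaces. It is a form of the Carleson-type criterion for solvability of a Lyapunov equation known in linear systems theory (cf. [14]), and we give a direct proof. Let $A=VP$ be the polar decomposition, where $P=(A^*A)^{1/2}$.

**Lemma 2.** *Let $X$ and $Y$ be Hilbert spaces. Then $g\in Z(A)$ if and only if there is a bounded bilinear form $\Phi$ on $X\times Y$ such that*

$$\langle g,x\rangle^2=\Phi(x,Ax)\qquad\forall x\in X.$$

*Moreover, $\operatorname{im}P^{1/2}\subset Z(A)\subset\operatorname{im}P^\theta$ for $0<\theta<1/2$.*

**Proof.** The existence of $\Phi$ clearly implies $g\in Z(A)$. Conversely, let $\langle g,x\rangle^2\le C^2\|x\|\|Ax\|$ for all $x$. We may assume that $\|P\|\le1$.

For $j\ge0$, let $E_j$ be the spectral projection of $P$ for the interval $(4^{-j-1},4^{-j}]$, and put $g_j=E_jg$. Since $g\perp\ker P$, we have $g=\sum g_j$. Testing the inequality at $x=g_j$ gives $\|g_j\|\le C2^{-j}$. In particular, $g\in\operatorname{im}P^\theta$ for $0<\theta<1/2$.

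Write $g_j=Py_j$ with $y_j\in\operatorname{im}E_j$, so that $\|y_j\|\le4C\,2^j$. Define

$$\Phi(x,u)=\sum_{i\ge j}c_{ij}\langle g_i,x\rangle\langle y_j,V^*u\rangle,\qquad c_{jj}=1,\quad c_{ij}=2\ \ (i>j).$$

By the Cauchy–Schwarz inequality, the series is majorized by

$$8C^2\sum_{n\ge0}2^{-n}\sum_{j\ge0}\|E_{j+n}x\|\,\|E_jV^*u\|\le16C^2\|x\|\,\|u\|.$$

Since $V^*A=P$, we have $\Phi(x,Ax)=\big(\sum_j\langle g_j,x\rangle\big)^2=\langle g,x\rangle^2$.

Finally, if $g=P^{1/2}v$, then $\langle g,x\rangle^2\le\|v\|^2\langle Px,x\rangle\le\|v\|^2\|x\|\|Ax\|$. ∎

If $\operatorname{im}A$ is not closed, the spaces $\operatorname{im}P^\theta$ decrease strictly with $\theta$. Since $\operatorname{im}A^*=\operatorname{im}P$, both inclusions in

$$\operatorname{im}A^*\subset Z(A)\subset(\ker A)^\perp$$

are then strict. Also, in this case (13) can hold only if $\dim\ker A=\infty$, because an operator image of finite codimension is closed.

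**Theorem 5.** *Let $X$ and $Y$ be separable Hilbert spaces, and let $A:X\to Y$ be a bounded linear operator with a nonclosed image, $\dim\ker A=\infty$, and $\dim\ker A^*\ge2$.*

*Then every $g\in(\ker A)^\perp$ is the residual, in some direction $h\in\bar H_2$, of a problem (1) with the following properties: $Q=\{0\}$, $f$ and $F$ are quadratic, $F'(0)=A$, the origin is the unique global solution, and $F$ is 2-regular in every nonzero direction of $H_2$.*

*The problem and the direction can be chosen with $h$ parabolic if and only if $g\in Z(A)$.*

**Proof.** Put $X_0=(\ker A)^\perp$ and $Y_0=\operatorname{cl}\operatorname{im}A$, and write $Y=Y_0\oplus\mathbf R^2\oplus W$. The spaces $\ker A$ and $Y_0\oplus W\oplus\mathbf R^3$ are separable and infinite-dimensional, so we may identify them. A point of $X$ is then $(x,u,w,z,s,v)$, where $x\in X_0$, $u\in Y_0$, $w\in W$, and $z,s,v\in\mathbf R$.

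Given $g_0\in X_0$ and a bounded bilinear form $\Phi$ on $X_0\times Y_0$, set

$$F=\big(Ax+su,\ \ sz+\Phi(x,u),\ \ s^2-v^2-z^2-\|x\|^2-\|u\|^2-\|w\|^2,\ \ sw\big),$$

$$f=z-\langle g_0,x\rangle+s^2.$$

The nonzero elements of $H_2$ are the vectors $h=(0,u,0,0,s,v)$ with $s^2=v^2+\|u\|^2>0$. For such $h$, the restriction of $B_h$ to $\ker A$ is

$$(u',w',z',s',v')\mapsto\big(su'+s'u,\ \ sz',\ \ 2(ss'-vv'-\langle u,u'\rangle),\ \ sw'\big).$$

This operator is surjective. To see this, take $v'=0$ and eliminate $u'$ using the first component. The coefficient of $s'$ in the third component becomes $2(s+\|u\|^2/s)\ne0$. Thus $F$ is 2-regular in all these directions.

Every nonzero feasible point has $s\ne0$ by the third equation. The first two equations then give $z=\Phi(x,Ax)/s^2$, so that

$$f=\Phi(x,Ax)/s^2-\langle g_0,x\rangle+s^2\qquad\text{on }D\setminus\{0\}.\tag{14}$$

Consider the direction

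$$h=\big(0,\ u_0,\ 0,\ 0,\ 1,\ (1-\|u_0\|^2)^{1/2}\big),\qquad\|u_0\|<1.$$

The multiplier $\lambda^2=(0,-1,0,0)$ has the residual $g_0+\Phi(\cdot,u_0)$, which vanishes on $\ker A$. It is therefore the unique solution of (3).

If $g\in Z(A)$, take $g_0=g$, $u_0=0$, and $\Phi$ from Lemma 2. Then $B_hh=0$, so $h$ is parabolic. By (14),

$$f=\big(\langle g,x\rangle/s-s/2\big)^2+\tfrac34s^2>0\qquad\text{on }D\setminus\{0\}.$$

For an arbitrary $g\in X_0$, choose $\kappa>\|g\|$ and take

$$g_0=0,\qquad\Phi(x,u)=\kappa\langle Vx,u\rangle,\qquad u_0=Vg/\kappa.$$

Then $\Phi(x,Ax)=\kappa\langle x,Px\rangle\ge0$, so $f\ge s^2>0$ on $D\setminus\{0\}$. The residual is $\Phi(\cdot,u_0)=g$.

The necessity of $g\in Z(A)$ for a parabolic direction is Theorem 4(a). ∎

In particular, parabolicity cannot be omitted from Theorem 1(a). Combining Theorems 4 and 5, we obtain the following classification.

**Corollary 2.** *Let $A$ be a bounded linear operator between separable Hilbert spaces, with a nonclosed image and an infinite-dimensional kernel. Consider all problems (1) with $Q=\{0\}$, $F'(0)=A$, and local solution $0$, in which $F$ is 2-regular in every nonzero direction of $H_2$.*

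*If $\dim\ker A^*\le1$, then (2) holds with $\lambda^2=0$ for each of these problems and each $h\in\bar H_2$.*

*If $\dim\ker A^*\ge2$, then (2) fails for some of them. Their residuals in parabolic directions fill exactly $Z(A)$, and their residuals in all directions of $\bar H_2$ fill exactly $(\ker A)^\perp$.*

Although Theorems 1 and 4 involve only the first derivative of $f$, they depend on its second-order smoothness.

**Example 3.** Let $P$ be as in Example 2, and let $g_0\in Z(P)\setminus\operatorname{im}P$. The mapping $F(x,u,s)=Px+su$ is 2-regular in the direction $(0,0,1)$, and $\operatorname{im}F'(0)$ is dense. On $F^{-1}(0)$ we have $\langle g_0,x\rangle^2\le C\|x\|\,\|u\|\,|s|$. Hence, for large $L$, the continuously differentiable function

$$f=-\langle g_0,x\rangle+L\big(\|x\|^2+\|u\|^2+s^2\big)^{3/4}$$

attains its minimum on $F^{-1}(0)$ at the origin, and it has no Lagrange multiplier there. By Theorem 4, every twice differentiable function with a local minimum on the same set at the origin does have one.
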